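# Privacy-Preserving Monitoring of Vector Sums with Fourth-Root Error

Claude

*Autonomous unpublished manuscript*

***Abstract*—A differentially private monitor must stop after some number $b$ of alarms, and its error grows with $b$. The growth is linear for the safe-zone monitor of Friedman, Sharfman, Keren and Schuster, and of order $\sqrt b$ for the sparse vector technique with advanced composition. We consider a party that holds a sliding-window sum of vectors of Euclidean norm at most one. We show that under $(\epsilon,\delta)$-differential privacy it can test this sum against arbitrary, adaptively chosen regions with Euclidean error $\tilde O(b^{1/4}/\epsilon)$, in any dimension. The exponent $1/4$ is optimal when the dimension and the window are large enough. The monitor keeps a hidden copy of the data and moves it slightly to agree with each of its own random answers.**

**The same algorithm settles a basic question about Euclidean sensitivity. Any $m$ adaptively chosen 1-Lipschitz functions of a fixed $d$-dimensional statistic of $L_2$-sensitivity one can be released with error $\tilde O(\min\{m,d\}^{1/4}/\epsilon)$. This improves quadratically on both advanced composition and the Gaussian mechanism. For $\delta\le\epsilon/100$ it is optimal up to logarithmic factors, for all $m$ and $d$. The upper bounds concern data held by one party, such as a node or a trusted aggregator, and we do not claim computational efficiency for general functions.**

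## I. Introduction

Many monitoring tasks ask whether a vector of statistics has left a region of acceptable values. Friedman, Sharfman, Keren and Schuster [1] posed this problem under differential privacy for *arbitrary* regions, and identified the lifetime of the monitor as the scarce resource. In their scheme, a node that must survive $b$ violations resolves the boundary of its safe zone to within a Euclidean margin of about $b/\epsilon$.

Under approximate differential privacy, two standard methods do better. The first treats the distance to the boundary as a number of low sensitivity and applies the sparse vector technique, which gives a margin of about $\sqrt b/\epsilon$ [3], [4]. The second publishes a noisy copy of the whole $d$-dimensional vector, which gives about $\sqrt d/\epsilon$ [5]–[7]. Each is essentially optimal for the task it was designed for: answering arbitrary low-sensitivity queries in one case, and releasing a vector in the other.

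A monitor has an easier task than either. It does not have to release the vector, and all of its queries are Lipschitz functions of the same Euclidean data. We show that this is worth a quadratic improvement. With margin $\alpha$, a monitor can raise about $(\epsilon\alpha)^4$ alarms, compared with $(\epsilon\alpha)^2$ for the sparse vector technique. Our contributions are the following.

- We give an $(\epsilon,\delta)$-private algorithm that tests the signs of adaptively chosen 1-Lipschitz functions until $b$ alarms have occurred, with error $\tilde O(b^{1/4}/\epsilon)$. It applies to a fixed vector of $L_2$-sensitivity one and to sliding-window sums of vectors of norm at most one (Theorems 5.1–5.3).
- We derive the bounds in the table below (Theorems 5.5–5.7). We also obtain a local safe-zone test that remains private against a malicious coordinator (Corollary 5.4).
- We prove matching lower bounds in the ranges shown (Theorems 6.2 and 6.3). The fourth-root bound for queries is impossible under pure or zero-concentrated differential privacy (Proposition 6.4).

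| Task, for one data holder | Best earlier general bound known to us | This paper | Optimal for |
|---|---|---|---|
| Monitor any region through $b$ crossings | $\min\{b,d\}^{1/2}$ | $b^{1/4}$ | $d\ge b$, window $w\gtrsim b^{5/4}$ |
| Release a 1-Lipschitz function of the window sum in every round | $\min\{w^{1/3},d^{1/2}\}$ | $w^{1/5}$ | $d\gtrsim w^{4/5}$ |
| Answer $m$ 1-Lipschitz queries on a fixed vector | $\min\{m,d\}^{1/2}$ | $\min\{m,d\}^{1/4}$ | all $m,d$ |

The table takes $\epsilon$ constant and $0<\delta\le\epsilon/100$, and omits logarithmic factors.

In the architecture of [1], these results apply to the local tests and to the trusted-third-party baseline. They do not improve violation recovery between nodes that trust nobody. For two such nodes, error of order $\sqrt d/\epsilon$ is unavoidable for some functions (Proposition 6.5).

Section II reviews earlier work, Section III defines the problem, and Section IV collects tools. Section V gives the algorithm and its consequences, Section VI proves the lower bounds, and Section VII lists what remains open.

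## II. Related Work

Safe zones come from geometric monitoring [2], and were made private in [1]. That work provides pure differential privacy for any statistic of bounded sensitivity. We allow $\delta>0$ and require the stream statistic to be a sum, as it is in the examples of [1]. We keep the logistic inclusion test of [1, Algorithm 4] and replace the random perturbation of the radius by a feedback step.

The sparse vector technique originates in [10], [11], [17]. Later refinements charge privacy to individual records [12] or to designated outcomes [13]. We use an idea found in [11], [13], [14]: if few alarms occur, then the alarm probabilities have a small sum. We also use the halving argument of the median mechanism [17].

For streams, we use the dyadic decomposition of [5]–[7]. Jain et al. [8] show that error about $n^{1/3}$ is achievable and necessary for continual release of general sensitivity-one functions over $n$ rounds. Their hard instances have records of large Euclidean norm, so they do not conflict with our bounds. Recent black-box transformations [9] achieve logarithmic additive error, together with a multiplicative error, for monotone statistics.

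The closest work on queries is by Nikolov and Tang [15]. Their core problem also has a private point with Euclidean adjacency and adaptive queries, but the queries are *linear*, and they obtain error polylogarithmic in the dimension. They note that an earlier method [16] gives a fourth-root dependence on the dimension for linear queries. Both methods update a public hypothesis and rely on linearity. Our Theorem 6.2 rules out polylogarithmic error for nonlinear queries.

Our smoothing is the regularization of Lasry and Lions [18]. The feedback step is modeled on the mean update of an extended Kalman filter. Contraction of hidden iterates is also central to privacy amplification by iteration [19], where noise is added to the whole iterate. We know of no earlier use of feedback to reduce the cost of alarms.

Our main lower bound combines reconstruction from Hadamard queries [20], [21] with a classical fact: nonconvex Lipschitz functions on $\{0,1\}^N$ can fluctuate by $N^{1/4}$ [22]. Its embedding in a stream follows the approach of [8]. Propositions 6.4 and 6.5 use standard packing [26], [27] and information-cost [23], [24] arguments, and are included to mark the limits of the main result.

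## III. Scenario and Goals

A node receives one element $q_t$ in each round $t$. A public map assigns to each element a vector $\psi(q_t)\in\mathbb R^d$ with $\|\psi(q_t)\|\le1$. All norms, distances and Lipschitz constants are Euclidean. For a window length $w$, the *statistics vector* is
$$v(t)=\sum_{s=\max\{1,t-w+1\}}^{t}\psi(q_s),\qquad v(0)=0 .$$
Running sums over $n$ rounds are the case $w=n$. With $k$ nodes, the *global vector* is the average of their statistics vectors.

*Example 3.1:* A mail provider maps each message to its normalized vector of term counts. It wants an alert when $v(t)$ is far from all of a collection of normal traffic profiles. Here $d$ is the size of the vocabulary, and the admissible region need not be convex.

For a set $\emptyset\ne Z\subsetneq\mathbb R^d$, the *signed distance* is
$$\mathrm{sd}_Z(x)=\mathrm{dist}(x,Z)-\mathrm{dist}(x,\mathbb R^d\setminus Z).$$
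It is 1-Lipschitz, because every segment from $Z$ to its complement contains a boundary point. Tests of Lipschitz functions therefore cover arbitrary regions, including those defined by discontinuous scores.

### A. Threat Model and Privacy Goals

Two streams are *adjacent* if they differ in one element. Streams are fixed in advance, as in [1]. When the input is a fixed vector of sensitivity $\Delta$, vectors $v,v'$ are adjacent if $\|v-v'\|\le\Delta$.

A coordinator chooses each query after seeing the previous answers. The node's memory is hidden, but every answer is visible, including silence.

*Definition 3.1:* An algorithm is $(\epsilon,\delta)$-*private* if for every coordinator, all adjacent inputs $S,S'$, and every set $O$ of transcripts of a given finite length,
$$\Pr\nolimits_S[O]\le e^\epsilon\Pr\nolimits_{S'}[O]+\delta .$$

We assume $0<\epsilon\le1$ throughout, and $0<\delta\le1/10$ in the upper bounds.

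### B. Performance Goals

A monitor for an *admissible region* $\mathcal A$ declares in each round whether $v(t)\in\mathcal A$. It has **margin** $\alpha$ if it is correct whenever the ball of radius $\alpha$ about $v(t)$ lies entirely inside or entirely outside $\mathcal A$. A **crossing** is a round in which exactly one of $v(t-1)$ and $v(t)$ is in $\mathcal A$. The goal is to survive many crossings with a small margin.

The notation $\tilde O$ hides factors polylogarithmic in $1/\delta$, $w$, $b$, and the number of rounds or queries. It hides no further dependence on $d$.

## IV. Background

We use basic composition, group privacy, and the Laplace and Gaussian mechanisms in their standard forms [3]. We also use McShane's theorem that a real 1-Lipschitz function on a subset of $\mathbb R^d$ extends to a 1-Lipschitz function on $\mathbb R^d$.

### A. Smoothing

*Definition 4.1:* A $\lambda$-*smoothing* of $f$ is a differentiable function $g$ such that $|g-f|\le\lambda$, $\|\nabla g\|\le1$, and $\nabla g$ is $(1/\lambda)$-Lipschitz.

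*Lemma 4.1 (Lasry–Lions [18]):* Every 1-Lipschitz function on a Euclidean space has a $\lambda$-smoothing, for every $\lambda>0$.

*Proof:* Put
$$f_*(y)=\inf_z\Big\{f(z)+\frac{\|y-z\|^2}{4\lambda}\Big\},\qquad g(x)=\sup_y\Big\{f_*(y)-\frac{\|x-y\|^2}{2\lambda}\Big\}.$$
Both are 1-Lipschitz, as envelopes of translates of 1-Lipschitz functions. They satisfy $f-\lambda\le f_*\le f$ and $f_*\le g\le f_*+\lambda/2$.

The function $g(x)+\|x\|^2/(2\lambda)$ is a supremum of affine functions, so it is convex. Also,
$$g(x)-\frac{\|x\|^2}{2\lambda}=\sup_y\Big\{\Big(f_*(y)-\frac{\|y\|^2}{4\lambda}\Big)-\frac{\|y-2x\|^2}{4\lambda}\Big\}.$$
The term in parentheses is an infimum of affine functions of $y$. The expression in braces is thus jointly concave in $(x,y)$, and its supremum over $y$ is concave. These convexity and concavity properties are the standard characterization of a differentiable function with $(1/\lambda)$-Lipschitz gradient. ∎

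### B. Martingale Bounds

Let $a_1,a_2,\ldots$ be random bits, and let $p_j$ be the conditional mean of $a_j$ given the past. Write $\xi_j=a_j-p_j$ and $V_j=p_j(1-p_j)$. A quantity with index $j$ is *predictable* if it is determined before $a_j$ is drawn.

*Lemma 4.2:* For $L>0$, each of the following holds with probability at least $1-e^{-L}$.

(a) If $\sum_ja_j\le b$ always, then $\sum_jp_j\le2(b+L)$.

(b) If $\gamma>0$ is fixed, and $c_j$ is predictable with $\gamma|c_j|\le1$, then for all $n$,
$$\sum_{j\le n}c_j\xi_j\le\gamma\sum_{j\le n}c_j^2V_j+L/\gamma .$$

*Proof:* Conditionally on the past, $\mathbb E\,e^{-a_j}=1-(1-1/e)p_j\le e^{-p_j/2}$. Since $e^z\le1+z+z^2$ for $|z|\le1$, we also have $\mathbb E\,e^{\gamma c_j\xi_j}\le e^{\gamma^2c_j^2V_j}$. Hence $\exp\sum_{j\le n}(p_j/2-a_j)$ and $\exp\sum_{j\le n}(\gamma c_j\xi_j-\gamma^2c_j^2V_j)$ are nonnegative supermartingales starting at 1. By Ville's inequality, each reaches $e^L$ with probability at most $e^{-L}$. ∎

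*Lemma 4.3 (Bernstein form of [25, Theorem 3.4]):* Let $(Y_n)$ be a martingale in a Euclidean space with $Y_0=0$. Suppose its increments have norm at most 1, and their conditional expected squared norms always sum to at most $B$. Then for all $s>0$,
$$\Pr\Big[\sup_n\|Y_n\|\ge s\Big]\le2\exp\Big(-\frac{s^2}{2B+2s/3}\Big).$$

## V. Monitoring with Fourth-Root Error

### A. Algorithm Outline

We begin with a fixed private vector $v$. The usual analysis allows adjacent inputs to differ by the full sensitivity on every test, so it pays for the same difference again at each alarm.

Our algorithm runs the tests on a hidden copy $x$ of $v$. After each random answer it moves $x$ in the direction that makes this answer more likely. Consider executions on adjacent inputs that have given the same answers. If a test distinguishes their copies, then the two moves differ, and to first order they bring the copies closer together. The privacy loss is paid for by a decrease in the squared distance between the copies. To first order, the initial difference is therefore paid for only once.

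Curvature can push the copies apart again. Smoothing at scale $\lambda$ limits the curvature to $1/\lambda$, and we will see that $\lambda\approx b^{1/4}/\epsilon$ keeps the copies close through $b$ alarms.

### B. The Feedback Test

Let $\varphi(\theta)=1/(1+e^{-\theta})$, and set
$$L=\ln\frac3\delta,\qquad B=2(b+L),\qquad\eta=\frac1{24\sqrt{BL}},\qquad\lambda=\frac{34\,\Delta\,B^{1/4}L^{3/4}}{\epsilon}.$$

> **Algorithm 1: FeedbackTest$(v,\Delta,b,\epsilon,\delta)$**
>
> Set $x_1=v$. For $j=1,2,\ldots$:
>
> 1. Receive a 1-Lipschitz function $f_j$. Let $g_j$ be a $\lambda$-smoothing of $f_j$, chosen by a public rule.
> 2. Set $p_j=\varphi(g_j(x_j)/\lambda)$.
> 3. Output $a_j=1$ (*alarm*) with probability $p_j$, and $a_j=0$ (*silence*) otherwise.
> 4. Set $x_{j+1}=x_j+\eta\lambda\,(a_j-p_j)\,\nabla g_j(x_j)$.
> 5. Halt if there have been $b$ alarms.

After halting we set $a_j=p_j=0$. If $f_j$ is convex, its Moreau envelope with parameter $\lambda$ can serve as $g_j$, and a test costs one proximal step.

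### C. Accuracy and Privacy Guarantees

Define
$$\alpha_j=\lambda\Big(2+\ln\frac{2j^2}{\delta}\Big).$$

*Theorem 5.1 (Accuracy):* For every input $v$ and every coordinator, with probability at least $1-2\delta$, every test $j$ that Algorithm 1 performs satisfies
$$a_j=1\ \Rightarrow\ f_j(v)\ge-\alpha_j,\qquad\qquad a_j=0\ \Rightarrow\ f_j(v)\le\alpha_j .$$

*Proof:* We have $x_{n+1}-v=\eta\lambda\sum_{j\le n}\xi_j\nabla g_j(x_j)$. Multiply the $j$th summand by the predictable indicator of $p_1+\dots+p_j\le B$. By Lemma 4.2(a), this changes nothing except with probability $e^{-L}$.

The modified sum satisfies the hypotheses of Lemma 4.3. Take $s=2\sqrt{BL}$, so that $2B+2s/3\le4B$. The norm of the sum then stays below $s$ except with probability $2e^{-L}$. So with probability at least $1-\delta$, for all $j$,
$$\|x_j-v\|\le\eta\lambda s=\lambda/12,\qquad\text{and hence}\qquad|g_j(x_j)-f_j(v)|\le2\lambda .$$

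Given the past, if $|g_j(x_j)|>\lambda\ln(2j^2/\delta)$, then $a_j$ disagrees with the sign of $g_j(x_j)$ with probability at most $\delta/(2j^2)$. These probabilities sum to less than $\delta$. ∎

*Theorem 5.2 (Privacy):* Algorithm 1 is $(\epsilon,\delta)$-private for inputs of sensitivity $\Delta$, in any dimension and for any number of tests.

*Proof:* Fix adjacent $v,v'$ and the coins of the coordinator. Replacing $x$ by $x/\lambda$ and $g_j$ by $g_j(\lambda\,\cdot)/\lambda$, we may assume that $\lambda=1$ and
$$\|v-v'\|\le r:=\frac{\epsilon}{34B^{1/4}L^{3/4}}\le\frac14 .$$
A history $a_1,\ldots,a_{j-1}$ determines $g_j$. It also determines the states $x_j$ and $x'_j$ reached from $v$ and $v'$ with that history. Put $D_j=x_j-x'_j$ and $\omega_j=g_j(x_j)-g_j(x'_j)$.

We draw the transcript from the execution on $v$. It suffices to show that its log-likelihood ratio against $v'$ is at most $\epsilon$ with probability at least $1-\delta$.

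**The loss in one test.** Drop the index $j$, and suppose that $\|D\|\le1/2$. Write $\theta=g(x)$ and $\theta'=g(x')$, so that $|\omega|=|\theta-\theta'|\le\|D\|$. We have $\varphi'(\theta)=V$ and $|(\ln\varphi')'|=|1-2\varphi|\le1$. Therefore
$$V/2\le\varphi'\le2V\quad\text{between }\theta\text{ and }\theta'. \tag{1}$$

Let $\Phi(\theta)=\ln(1+e^\theta)$, so that $\Phi'=\varphi$. The answer $a$ has probability $\exp(a\theta-\Phi(\theta))$. By Taylor's theorem and (1), the log-likelihood ratio of this answer is
$$\xi\omega+\big[\Phi(\theta')-\Phi(\theta)-\Phi'(\theta)(\theta'-\theta)\big]\ \le\ \xi\omega+V\omega^2. \tag{2}$$

**The distance after one test.** Let $u=\nabla g(x)$, $u'=\nabla g(x')$ and $p'=\varphi(\theta')$. By (1), $p-p'=\kappa\omega$ for some $\kappa\in[V/2,2V]$ with $\kappa\le1/4$. Since $a-p'=\xi+\kappa\omega$, the next difference is
$$D^+=E+\eta\xi(u-u'),\qquad\text{where}\quad E=D-\eta\kappa\omega u' .$$
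Smoothness gives $\|u-u'\|\le\|D\|$, and $\langle u',D\rangle=\omega+\rho$ with $|\rho|\le\|D\|^2/2$. Using $2|\omega\rho|\le\omega^2/2+2\rho^2$ and $\eta\kappa\le1/4$, we get
$$
\begin{aligned}
\|E\|^2&\le\|D\|^2-2\eta\kappa\omega(\omega+\rho)+\eta^2\kappa^2\omega^2\\
&\le\|D\|^2-\eta\kappa\omega^2+2\eta\kappa\rho^2\\
&\le\|D\|^2-\tfrac\eta2V\omega^2+\eta V\|D\|^4 .
\end{aligned}
$$
Set $c=2\eta\langle E,u-u'\rangle$. It is predictable, and $|c|\le3\eta\|D\|^2$ because $\|E\|\le\frac54\|D\|$. Expanding $\|D^+\|^2$ gives
$$\|D^+\|^2+\tfrac\eta2V\omega^2\ \le\ \|D\|^2+\eta V\|D\|^4+c\,\xi+\eta^2\xi^2\|D\|^2. \tag{3}$$

**Three likely events.** Let $I_j$ be the indicator that test $j$ is performed and that $\|D_i\|\le2r$ for all $i\le j$. It is predictable, and (2) and (3) apply whenever $I_j=1$.

By Lemma 4.2(a), except with probability $e^{-L}$,
$$\sum_jV_j\le\sum_jp_j\le B,\qquad\sum_j\xi_j^2\le\sum_j(a_j+p_j)\le2B. \tag{4}$$

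Next, $|I_jc_j|\le C:=12\eta r^2$. Apply Lemma 4.2(b) to $I_jc_j$ with $\gamma=\sqrt{L/B}/C$. Except with a further probability $e^{-L}$, for all $n$,
$$\sum_{j\le n}I_jc_j\xi_j\le\gamma C^2B+L/\gamma=2C\sqrt{BL}=r^2. \tag{5}$$

Finally, apply Lemma 4.2(b) to $I_j\omega_j$ with $\gamma=2L/\epsilon$. This is allowed because $2r\gamma=\frac4{34}(L/B)^{1/4}\le1$. Except with probability $e^{-L}$, for all $n$,
$$\sum_{j\le n}I_j\omega_j\xi_j\le\frac{2L}\epsilon\sum_{j\le n}I_jV_j\omega_j^2+\frac\epsilon2. \tag{6}$$

Thus (4)–(6) hold together with probability at least $1-3e^{-L}=1-\delta$. Assume from now on that they do.

**Summing over the tests.** We have $I_1=1$. If $I_n=1$, then summing (3) over $j\le n$ and using (4) and (5) gives
$$\|D_{n+1}\|^2+\frac\eta2\sum_{j\le n}V_j\omega_j^2\ \le\ r^2+16\eta Br^4+r^2+8\eta^2Br^2\ \le\ 4r^2 .$$
The last step uses $16\eta Br^2=\frac{2\epsilon^2}{3\cdot34^2L^2}\le1$ and $8\eta^2B=\frac1{72L}\le1$. So $\|D_{n+1}\|\le2r$, and by induction $I_j=1$ for every test performed. The same inequality now yields
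$$\sum_jV_j\omega_j^2\le\frac{8r^2}\eta=\frac{192\,\epsilon^2}{34^2L}\le\frac{\epsilon^2}{6L}.$$
By (2) and (6), the log-likelihood ratio of every prefix of the transcript is at most
$$\Big(1+\frac{2L}\epsilon\Big)\frac{\epsilon^2}{6L}+\frac\epsilon2\le\epsilon .\qquad∎$$

### D. Local Monitoring of Safe Zones

*Theorem 5.3:* Let $h=\lfloor\log_2w\rfloor+1$. There is an $(\epsilon,\delta)$-private online algorithm that tests adaptively chosen 1-Lipschitz functions of the current vector $v(t)$, and halts after $b$ alarms. It satisfies the guarantee of Theorem 5.1, with $v$ replaced by the current vector and $\Delta=3h$. In particular, $\alpha_j=\tilde O(b^{1/4}/\epsilon)$.

*Proof:* Fix a finite horizon. A *block* is a dyadic interval of rounds of length at most $w$. Each round lies in at most $h$ blocks. The window at time $t$ is the disjoint union of a family $\mathcal J_t$ of at most $2h$ blocks. Define a vector $X$ with one $d$-dimensional component per block, and linear maps $M_t$, by
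$$X_J=\sqrt{2h}\sum_{s\in J}\psi(q_s),\qquad M_tX=\frac1{\sqrt{2h}}\sum_{J\in\mathcal J_t}X_J .$$
Then $M_tX=v(t)$ and $\|M_t\|\le1$. Changing one element changes $X$ by at most $\sqrt{2h}\cdot2\sqrt h\le3h$.

Run Algorithm 1 on $X$. To test $f$ in round $t$, submit $f\circ M_t$ with the smoothing $g\circ M_t$, where $g$ is a $\lambda$-smoothing of $f$. This is a valid smoothing because $\|M_t\|\le1$. The test reads and updates only blocks in $\mathcal J_t$, which are complete by round $t$. So the algorithm runs online and does not need to know the horizon. Theorems 5.1 and 5.2 apply. ∎

*Corollary 5.4 (Safe zones):* Suppose each of $k$ nodes uses Theorem 5.3 to test $\mathrm{sd}_{Z_i}$ once per round, where the coordinator assigns arbitrary zones $Z_i$ adaptively. Each node is $(\epsilon,\delta)$-private against the coordinator and all other nodes together. With probability at least $1-2k\delta$, the following hold in all rounds $t\le n$:

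- A node raises an alarm only if its vector is within $\alpha_n$ of the complement of its zone.
- If $(Z_1+\dots+Z_k)/k\subseteq\mathcal A$, and all nodes are running and silent, then the global vector is within $\alpha_n$ of $\mathcal A$.

*Proof:* To any one node, the other parties together act as a coordinator. An alarm gives $\mathrm{sd}_{Z_i}(v_i(t))\ge-\alpha_n$. Silence gives $\mathrm{dist}(v_i(t),Z_i)\le\alpha_n$, and we average these $k$ bounds. ∎

### E. Monitoring a Region or a Value

*Theorem 5.5 (Arbitrary regions):* For every region $\mathcal A\subseteq\mathbb R^d$ and all $b,n,w$, there is an $(\epsilon,\delta)$-private monitor with the following guarantee. On every stream with at most $b$ crossings in $n$ rounds, it has margin $\tilde O(b^{1/4}/\epsilon)$ throughout these rounds, with probability at least $1-2\delta$.

*Proof:* We may assume $\emptyset\ne\mathcal A\ne\mathbb R^d$. Use Theorem 5.3 with alarm bound $b+1$, and let $\alpha=\alpha_n$. Start with the correct declaration for $v(0)=0$. While the declaration is "inside", test $\mathrm{sd}_{\mathcal A}-2\alpha$ in each round. While it is "outside", test $-\mathrm{sd}_{\mathcal A}-2\alpha$. Reverse the declaration at each alarm.

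Assume the accuracy guarantee holds. At an alarm, $v(t)$ is at depth at least $\alpha$ on the newly declared side. Each alarm therefore requires a new crossing, and the algorithm does not halt. In a silent round, $v(t)$ is within $3\alpha$ of the declared side. So the monitor has margin $4\alpha$. ∎

The next result needs no bound on crossings or on the lifetime. Divide time into *epochs* of $w$ rounds.

*Theorem 5.6 (Continual release):* Let $f$ be 1-Lipschitz and $\epsilon w\ge1$. There is an $(\epsilon,\delta)$-private algorithm that estimates $f(v(t))$ in every round of an unbounded stream. In each epoch, with probability at least $1-\delta$, all estimates have error $\tilde O(w^{1/5}\epsilon^{-4/5})$. The hidden factors depend only on $w$ and $\delta$.

*Proof:* In each epoch, run a fresh instance of Theorem 5.3 with parameters $(\epsilon/2,\delta/2)$ and $b=\lceil(\epsilon w)^{4/5}\rceil$. An element affects at most two epochs, so the whole algorithm is $(\epsilon,\delta)$-private.

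Let $\alpha=\alpha_{2(w+b)}$, and begin the epoch with $\mu=f(0)$. In each round, do the following:

1. Test $f-\mu-2\alpha$. On an alarm, add $\alpha$ to $\mu$ and return to step 1.
2. Test $\mu-f-2\alpha$. On an alarm, subtract $\alpha$ from $\mu$ and return to step 1.
3. Output $\mu$.

If the instance halts, output the last $\mu$ for the rest of the epoch. There are at most $2(w+b)$ tests.

Assume the accuracy guarantee holds. Each output in step 3 has error at most $3\alpha$. The quantity $|f(v(t))-\mu|$ starts at no more than $w$, grows by at most 2 per round, and falls by $\alpha$ at each alarm. So there are at most $3w/\alpha$ alarms. Since $b\alpha\ge34b^{5/4}/\epsilon\ge34w$, the instance does not halt. ∎

### F. Answering Lipschitz Queries

*Theorem 5.7:* Let $v\in\mathbb R^d$ be a fixed vector of sensitivity 1. There is an $(\epsilon,\delta)$-private algorithm that answers $m$ adaptively chosen 1-Lipschitz queries so that, with probability at least $1-\delta$, every answer has error
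$$\tilde O\big(\min\{m,d\}^{1/4}/\epsilon\big).$$

*Proof:* Run Algorithm 1 with parameters $(\epsilon/2,\delta/3)$ and an alarm bound $b$ fixed below. Let $\alpha=\alpha_{2(m+b)}$, which exceeds $1/\epsilon$. We keep a finite public set of *candidates*, each of which proposes a value for the current query $f$. A candidate is *good* if its proposals are within $1/\epsilon$ of the true values. To answer $f$:

1. Let $\mu$ be a median of the proposals.
2. Test $f-\mu-3\alpha$. On an alarm, delete the candidates proposing at most $\mu$ and return to step 1.
3. Test $\mu-f-3\alpha$. On an alarm, delete the candidates proposing at least $\mu$ and return to step 1.
4. Answer $\mu$.

If no candidate remains or Algorithm 1 has halted, answer 0. There are at most $2(m+b)$ tests.

The guarantee of Theorem 5.1 holds with probability at least $1-2\delta/3$. Under it, every answer in step 4 has error at most $4\alpha$. An alarm shows that $f(v)$ is at least $2\alpha$ beyond $\mu$. It therefore deletes at least half of the candidates, and no good one. It remains to supply the candidates.

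*Case $d<m$.* At the start, release $y=v+N(0,\sigma^2I)$, where $\sigma=O(\sqrt{\ln(1/\delta)}/\epsilon)$ makes this release $(\epsilon/2,\delta/3)$-private. Overall privacy follows by composition. With probability at least $1-\delta/3$,
$$\|y-v\|\le R:=\sigma\big(\sqrt d+\sqrt{2\ln(3/\delta)}\big).$$
The candidates are the points $z$ of a $(1/\epsilon)$-net of the ball of radius $R$ about $y$, of size at most $(1+2\epsilon R)^d$. The point $z$ proposes $f(z)$, and deletions persist across queries. The net point nearest to $v$ is good. So there are at most $d\log_2(1+2\epsilon R)=\tilde O(d)$ alarms.

*Case $m\le d$.* For each query, first release $y=f(v)+\mathrm{Laplace}(2m/\epsilon)$. Use the fresh candidates $y+i/\epsilon$, for integers $|i|\le2m\ln(3m/\delta)$. With probability at least $1-\delta/3$, every query has a good candidate. There are then $\tilde O(m)$ alarms in total.

For privacy in this case, first replace $v$ by $v'$ inside Algorithm 1 only, regarding the Laplace releases as part of the coordinator. This costs $(\epsilon/2,\delta/3)$. Then replace $v$ by $v'$ in the Laplace releases, which changes the density of each transcript by a factor of at most $e^{\epsilon/2}$.

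In each case, take $b$ to be the least integer exceeding the bound on the number of alarms. ∎

## VI. Lower Bounds

### A. A Hard Family of Functions

In this subsection and the next, $0\le\delta\le\epsilon/100$. Let $N$ be a power of two, and put
$$s=\lfloor1/\epsilon\rfloor\ge\frac1{2\epsilon},\qquad K=\frac{sN^{1/4}}3 .$$
Let $H$ be an $N\times N$ Hadamard matrix. For $z\in\{0,1\}^N$, let $\hat z=H(2z-\mathbf 1)/\sqrt N$. Define
$$F_j(sz)=K\cdot\mathrm{clip}_{[-2,2]}(\hat z_j),\qquad j=1,\ldots,N.$$
If $z$ and $z'$ differ in $\ell$ coordinates, then
$$|F_j(sz)-F_j(sz')|\le K\min\Big\{\frac{2\ell}{\sqrt N},\,4\Big\}\le\frac{K\sqrt{8\ell}}{N^{1/4}}\le s\sqrt\ell=\|sz-sz'\| .$$
After extending and clipping, each $F_j$ is a 1-Lipschitz function from $\mathbb R^N$ to $[-2K,2K]$.

*Lemma 6.1:* Encode each $z\in\{0,1\}^N$ as an input, so that flipping one bit takes at most $s$ steps between adjacent inputs. No $(\epsilon,\delta)$-private algorithm can, for every $z$, estimate all of $F_1(sz),\ldots,F_N(sz)$ to within $K/10$ with probability at least $0.9$.

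*Proof:* Suppose one can, and let $z$ be uniform. Let $o$ be the vector of estimates divided by $K$. Guess $2z-\mathbf 1$ by the signs of $H^{\top}o/\sqrt N$. Since $H/\sqrt N$ is orthogonal, the number of wrong guesses is at most $\|o-\hat z\|^2$.

For every real $t$ we have $(|t|-2)_+\le t^2/8$. So when the algorithm succeeds,
$$(o_j-\hat z_j)^2\le\frac2{100}+\frac{\hat z_j^4}{32}.$$
As $\mathbb E\,\hat z_j^4\le3$, the expected fraction of wrong guesses is at most $0.1+0.02+3/32<0.22$.

By group privacy, the guesses are $(1,0.03)$-private with respect to one bit of $z$, since $s\epsilon\le1$ and $se\delta\le0.03$. Fix all other bits, and let $\beta_0,\beta_1$ be the error probabilities for the two values of this bit. Then $1-\beta_1\le e\beta_0+0.03$, and symmetrically. Hence $(\beta_0+\beta_1)/2\ge0.97/(1+e)>0.26$, a contradiction. ∎

### B. Optimality of the Exponents

*Theorem 6.2:* For all $m,d\ge1$ there are $m$ fixed 1-Lipschitz queries on $\mathbb R^d$ with the following property. Every $(\epsilon,\delta)$-private algorithm for sensitivity 1 that answers all of them to within $\alpha$, with probability at least $0.9$ on every input, has
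$$\alpha\ge\frac{\min\{m,d\}^{1/4}}{72\,\epsilon}.$$

*Proof:* Let $N$ be the largest power of two not exceeding $\min\{m,d\}$. Encode $z$ as $sz$, padded with zeros, and ask $F_1,\ldots,F_N$. Lemma 6.1 gives $\alpha>K/10\ge N^{1/4}/(60\epsilon)$. ∎

*Theorem 6.3:* Let the stream elements range over the unit ball of $\mathbb R^d$, with $\psi$ the identity. Suppose that
$$Q:=\min\{b/2,\ d/2,\ (\epsilon w/250)^{4/5}\}\ge1 .$$
There is a region $\mathcal A$ with the following property. If an $(\epsilon,\delta)$-private monitor has margin $\alpha$ with probability at least $0.9$ on every $w$-round stream with at most $b$ crossings, then $\alpha\ge Q^{1/4}/(220\epsilon)$.

The same bound, with $b/2$ omitted from $Q$, holds for the maximum error in releasing some 1-Lipschitz function of $v(t)$ over $w$ rounds.

*Proof:* Let $N$ be the largest power of two not exceeding $Q$. Use $2N$ coordinates $(x,y)\in\mathbb R^N\times\mathbb R^N$, and set
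$$f(x,y)=\frac1{\sqrt2}\max_j\big(y_j-F_j(x)-3K\big),\qquad\mathcal A=\{f\le0\}.$$
The function $f$ is 1-Lipschitz, and $f(x,0)\le-K/\sqrt2$ for all $x$.

The stream for $z$ first builds $x=sz$, using $s$ rounds per coordinate. Then, for each $j$ in turn, it raises $y_j$ from 0 to $6K$ in $\lceil6K\rceil+120$ equal steps, and lowers it back in the same way. Each step has length at most $\min\{1,K/20\}$. The total number of rounds is at most
$$sN+2N(2sN^{1/4}+121)\le250N^{5/4}/\epsilon\le w .$$
Pad with zeros to $w$ rounds. No element expires, there are $2N\le b$ crossings, and flipping a bit of $z$ changes $s$ elements.

Suppose $\alpha\le K/30$. A monitor with margin $\alpha$ is correct whenever $|f|>\alpha$. During the ascent of $y_j$, all other terms in $f$ are below $-\alpha$. So at the first declaration "outside" in this ascent,
$$|y_j-3K-F_j(sz)|\le\sqrt2\,\alpha+K/20<K/10 .$$
The value of $y_j$ in each round is public, so this contradicts Lemma 6.1. Hence $\alpha>K/30\ge Q^{1/4}/(220\epsilon)$.

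An estimate of $f$ with error at most $\alpha$ also has the correct sign whenever $|f|>\alpha$, which proves the last claim. ∎

### C. Stronger Privacy Requirements

A mechanism is $\rho$-zCDP if, on adjacent inputs, its Rényi divergence of each order $\beta>1$ is at most $\rho\beta$ [26]. Standard compositions of Gaussian, Laplace and exponential mechanisms have guarantees of this kind. Such a guarantee cannot give Theorem 5.7.

*Proposition 6.4:* Let $N=\min\{m,d\}$ exceed an absolute constant. Suppose an algorithm answers any $m$ 1-Lipschitz queries on a vector of sensitivity 1 to within $\alpha>0$, with probability at least $0.9$. If it is $(\epsilon,0)$-private, then $\epsilon\lceil6\alpha\rceil=\Omega(N)$. If it is $\rho$-zCDP, then $\rho\lceil6\alpha\rceil^2=\Omega(N)$.

*Proof:* The Gilbert–Varshamov bound gives $2^{\lfloor N/8\rfloor}$ binary words of length $N$ at pairwise Hamming distance at least $N/4$. Scale them by $6\alpha/\sqrt N$, so that their distances lie in $[3\alpha,6\alpha]$. Let query $j$ equal $3\alpha$ times the $j$th bit of a word's index. It is 1-Lipschitz on these points, so it extends to $\mathbb R^d$.

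The answers identify a uniform word with probability at least $0.9$. By Fano's inequality, their mutual information with the word is $\Omega(N)$. This information is at most the largest Kullback–Leibler divergence between the outputs on two words. Group privacy bounds that divergence by $\epsilon\lceil6\alpha\rceil$ and $\rho\lceil6\alpha\rceil^2$, respectively [26]. ∎

The restriction to one data holder is also necessary.

*Proposition 6.5:* Let $\delta\le\epsilon\le1/200$, and let $d$ exceed an absolute constant. Two nodes hold $v_1,v_2\in\mathbb R^d$, each of sensitivity 1, and use independent private coins. Suppose their whole transcript is $(\epsilon,\delta)$-private in each input. For some 1-Lipschitz $f$, estimating $f((v_1+v_2)/2)$ from the transcript, with probability at least $0.9$ on every input, requires error $\Omega(\sqrt d/\epsilon)$.

*Proof:* Let $s=\lfloor1/(200\epsilon)\rfloor$, and use inputs $sX,sY$ with $X,Y\in\{0,1\}^d$. By Hoeffding's inequality and a union bound, there is a multiset $\Lambda$ of $\lceil2^{d/2}\rceil$ words on which every nontrivial parity has bias at most $2^{-d/5}$. Let $f$ be the distance to $\{su/2:\ u\in\mathbb Z^d,\ u\bmod2\in\Lambda\}$.

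Under $P_0$, let $X,Y$ be independent and uniform. A volume bound shows that $X\oplus Y$ is at Hamming distance at least $d/20$ from $\Lambda$ with probability $1-o(1)$, and then $f\ge\frac s2\sqrt{d/20}$. Under $P_1$, let $X$ be uniform and let $X\oplus Y$ be an independent uniform element of $\Lambda$, so that $f=0$. Error below $\frac s4\sqrt{d/20}$ would distinguish $P_0$ from $P_1$ with advantage $0.8-o(1)$.

Flipping an input bit changes the law of the transcript $\Pi$ by at most $s(\epsilon+\delta)\le1/100$ in total variation. Jensen–Shannon divergence, in bits, is at most total variation. So under $P_0$,
$$I(X;\Pi)\le\sum_iI(X_i;\Pi\mid X_{-i},Y)\le d/100,$$
and likewise for $Y$.

Under $P_0$, given $\Pi=\pi$, the inputs remain independent. Let $\mu_\pi,\nu_\pi$ be their densities relative to the uniform law. Obtain $\bar\mu_\pi,\bar\nu_\pi$ by replacing values above $2^{d/10}$ with zero. The negative part of $\log_2\mu_\Pi(X)$ has mean at most 1. By Markov's inequality, each truncation therefore removes expected mass at most $0.1+10/d$.

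With $x$ uniform and $u$ uniform in $\Lambda$, Parseval's identity and the bias bound give
$$\frac{P_1(\pi)}{P_0(\pi)}=\mathbb E\big[\mu_\pi(x)\,\nu_\pi(x\oplus u)\big]\ \ge\ \mathbb E\bar\mu_\pi\cdot\mathbb E\bar\nu_\pi-2^{-d/5}\,2^{d/10}.$$
The two laws of $\Pi$ are thus within $0.2+o(1)$ in total variation, which rules out that advantage. ∎

## VII. Discussion and Future Work

For a party that holds a high-dimensional sum over a long window, the number of crossings that can be monitored for an arbitrary region with margin $\alpha$ is $(\epsilon\alpha)^4$, up to logarithmic factors. For a fixed vector, the optimal error for Lipschitz queries is determined up to logarithmic factors in both $m$ and $d$.

We have not determined the optimal error for streams of low dimension. When $b$ and $w$ are much larger than $d$, our lower bound is of order $d^{1/4}/\epsilon$, while the best upper bound we know is the $\tilde O(\sqrt d/\epsilon)$ of the tree mechanism. The halving argument of Theorem 5.7 does not close this gap, because new private data arrives in every round.

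Two practical questions also remain. Smoothing a nonconvex function may be computationally hard, so it would be useful to know which nonconvex regions admit efficient tests. We have also not optimized constants or logarithmic factors, and have not measured the problem sizes at which the fourth root starts to pay off.
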